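# Blind Edges in Graph Estimation for Matrix-variate Gaussian Data

Claude

*Autonomous unpublished manuscript*

*Abstract:* Chen and Liu (2019) test an edge of a matrix-variate Gaussian graph with a statistic whose signal is the partial correlation times $1-\gamma_{ij}\psi_{ij}$, where $\gamma_{ij}$ and $\psi_{ij}$ are matching entries of the precision and covariance matrices. We ask when this factor can hide a strong edge. For condition number $\kappa$ and shortest cycle length $g$, we find in closed form the largest value of $\gamma_{ij}\psi_{ij}$ and the largest partial correlation for which it can be nonnegative. Both are exact bounds on Simpson's paradox in Gaussian graphical models. They show that the power guarantee for weak edges extends to all stronger edges below an explicit condition number $\kappa_g$, and fails above it. For unrestricted graphs, $\kappa_3=17+12\sqrt2$. We also determine how many edges can be missed at a node, characterize the edge sets whose signals can vanish together, and show that the worst-case power is $\kappa^{-1}$ up to logarithmic factors.

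## 1. Introduction

Observations such as multi-channel brain recordings come as $p\times q$ matrices, with dependence along both axes. A common model takes them to be Gaussian with covariance $\Sigma\otimes\Psi$. The conditional independence graph of the columns is then the support of $\Gamma=\Psi^{-1}$, and the strength of an edge is its partial correlation $\rho_{ij}=-\gamma_{ij}/\sqrt{\gamma_{ii}\gamma_{jj}}$.

Chen and Liu (2019) estimate this graph by multiple testing, with control of the false discovery rate (FDR). In place of the bias correction of Liu (2013), they set the tested coefficient to zero in two fitted regressions and correlate the residuals. The resulting statistic estimates
$$(1-s_{ij})\rho_{ij},\qquad s_{ij}=\gamma_{ij}\psi_{ij}.\tag{1.1}$$
They observe that $s_{ij}$ is nonpositive in many models, in which case the signal is enlarged. Their power result, Theorem 4, assumes that every nonzero $|\rho_{ij}|$ *equals* a multiple $c>4$ of the noise level. It is natural to ask whether "equals" can be replaced by "is at least".

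In general it cannot. Take
$$\Gamma=\begin{pmatrix}2&1&2\\1&2&2\\2&2&3\end{pmatrix},\qquad \Psi=\begin{pmatrix}2&1&-2\\1&2&-2\\-2&-2&3\end{pmatrix}.\tag{1.2}$$
Here $\rho_{12}=-1/2$, but $s_{12}=1$ and the signal (1.1) is zero. We call an edge with $s_{ij}=1$ *blind*. More generally, $s_{ij}>0$ means that the marginal and partial correlations have opposite signs, which is the Gaussian form of Simpson's paradox. The power of the procedure therefore depends on how severe this paradox can be.

We have not found this question in the literature. The matrix and tensor tests of Xia and Li (2017) and Lyu et al. (2020) keep the bias correction, so the factor does not arise there. The matrix $(s_{ij})$ is known in control theory as the relative gain array; see Fiedler (1961) and Johnson and Shapiro (1986). The closest bound that we know, from Nett and Manousiouthakis (1987), implies $\sum_{j\ne i}(s_{ij})_+\le(\kappa-1)^2/(4\kappa)$. It excludes blind edges only for $\kappa<3+2\sqrt2$ and makes no use of the graph.

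In graphical models, the path decomposition of Jones and West (2005) gives $s_{ij}\le0$ on forests. Lower bounds on the correlation across an edge are assumed in sure screening (Luo, Song and Witten, 2014) and are derived for walk-summable models by Anandkumar et al. (2012). Uhler et al. (2013) study the volume of nearly unfaithful parameters. Demko, Moss and Smith (1984) bound entries of an inverse through polynomial approximation, and we borrow that idea. Their bound concerns distant nodes, whereas our nodes are adjacent, and deleting the edge between them can destroy positive definiteness.

Our contributions are as follows.

1. For every condition number and girth, we find the exact partial correlation above which an edge cannot be cancelled or reversed, whatever the conditioning set (Theorem 1).
2. We find the exact maximum of $s_{ij}$, and of the sum of its positive values at a node (Theorem 2).
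3. We deduce a sharp threshold for the procedure to find all detectable edges, and the number of edges it can miss at a node (Theorem 3). The lower bound concerns the actual Lasso-based procedure.
4. We show that the procedure always connects each component of the graph, although it can miss all but a fraction $\kappa^{-1+o(1)}$ of the edges (Theorem 4).

## 2. Notations and Organization of the Paper

Let $X^{(1)},\dots,X^{(n)}$, $n\ge2$, be independent $N(\mu,\Sigma\otimes\Psi)$ matrices. We scale the factors so that $\operatorname{tr}\Sigma=p$, and put
$$N=(n-1)p,\quad L=\log\max(q,np),\quad A_p=\|\Sigma\|_F^2/p,\quad \tau=\sqrt{A_p\log q/N}.$$
We treat the column graph throughout. The row graph is handled by transposition.

For $g\ge3$ and $\kappa>1$, let $\mathcal M(g,\kappa)$ be the set of positive definite matrices, of any size, whose condition number is at most $\kappa$ and whose graph has no cycle shorter than $g$. Thus $g=3$ places no restriction on the graph. Define
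$$\theta=\log\frac{\sqrt\kappa+1}{\sqrt\kappa-1},\qquad R=e^{2\theta},\qquad \chi=\begin{cases}1,&g\text{ odd},\\ \cosh\theta,&g\text{ even}.\end{cases}$$
Note that $\cosh\theta=(\kappa+1)/(\kappa-1)$. The two constants of the paper are
$$\rho_g^*(\kappa)=\frac1{2e^{(g-3)\theta}\cosh^2\theta-\chi},\qquad B_g(\kappa)=\frac1{(R^{\lfloor (g-1)/2\rfloor}-1)(R^{\lfloor g/2\rfloor}-1)}.$$
The function $B_g$ increases from $0$ to $\infty$, and $\kappa_g$ denotes the solution of $B_g(\kappa_g)=1$.

Section 3 recalls the procedure. Section 4 states the results, Section 5 evaluates them in examples, and Section 6 discusses their limits. The proofs are in the supplementary material.

## 3. Methodology

### 3.1 Test statistics

Let $\hat\Psi=N^{-1}\sum_k(X^{(k)}-\bar X)'(X^{(k)}-\bar X)$. The vector $u_i=\Gamma e_i/\gamma_{ii}$ produces the residual of column $i$ regressed on the other columns. Let $\hat u_i=(\hat u_{ik})_k$ estimate it, with $\hat u_{ii}=1$. In this notation the statistic of Chen and Liu (2019) is
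$$\hat T_{ij}=\sqrt{\frac N{\hat A_p}}\frac{\hat r_{ij}}{\sqrt{\hat r_{ii}\hat r_{jj}}},\qquad \hat r_{ij}=(\hat u_i-\hat u_{ij}e_j)'\hat\Psi(\hat u_j-\hat u_{ji}e_i),\qquad \hat r_{ii}=\hat u_i'\hat\Psi\hat u_i,$$
where $\hat A_p$ estimates $A_p$.

For comparison, let $\tilde T_{ij}$ be the same statistic with $\hat r_{ij}$ replaced by
$$\tilde r_{ij}=\hat r_{ij}-\hat u_{ij}\hat u_{ji}\hat\psi_{ij}.\tag{3.1}$$
Expanding (3.1) shows that it is essentially the bias-corrected statistic of Liu (2013).

### 3.2 Initial estimators and FDR control procedure

The Lasso used by Chen and Liu can be written as
$$\hat u_i=\arg\min_{u:\,e_i'u=1}\Big\{\tfrac12u'\hat\Psi u+\nu\sum_{k\ne i}\sqrt{\hat\psi_{ii}\hat\psi_{kk}}\,|e_k'u|\Big\},\qquad \nu=\delta\sqrt{\frac{nL}{(n-1)N}},\tag{3.2}$$
where $\delta$ is a sufficiently large constant. The p-values $2-2\Phi(|\hat T_{ij}|)$ are passed to the procedure of Benjamini and Hochberg (1995), at a fixed level $\alpha\in(0,1)$.

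An edge is *missed* if its null hypothesis is not rejected. It is *found* if the hypothesis is rejected and $\hat T_{ij}$ has the sign of $\rho_{ij}$.

## 4. Theoretical Results

The statistical results use three conditions.

**(C1).** The eigenvalues of $\Sigma$ and $\Psi$ are bounded away from zero and infinity, $q\to\infty$, and $q$ is at most a fixed power of $np$.

**(C2).** $\max_i|\hat u_i-u_i|_1=o_{\mathbb P}(1/L)$, $\max_i|\hat u_i-u_i|_2=o_{\mathbb P}\{(N\log q)^{-1/4}\}$, and $\hat A_p/A_p\to1$ in probability.

**(C3).** For a fixed $c>4$, every edge has $|\rho_{ij}|\ge c\tau$.

Propositions 3 and 4 of Chen and Liu (2019) verify (C2) for their estimators under sparsity conditions, which hold when $\Sigma=I$, $p=q$ and $\Gamma$ has bounded degree. Condition (C3) is their signal condition, with an inequality in place of the equality.

### 4.1 Behavior of the test statistics

**Proposition 1.** *Assume (C1)–(C3) and fix $\varepsilon>0$. With probability tending to one, every edge with $s_{ij}\le1-\varepsilon$ is found, and every edge with $s_{ij}\ge1+\varepsilon$ is reported with the wrong sign.*

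*If $\tilde T$ is used instead, every edge is found with probability tending to one. Moreover, $\tilde T_{ij}-\hat T_{ij}=o_{\mathbb P}\{(\log q)^{-1/2}\}$ uniformly over non-edges.*

Thus only nearly blind edges can be missed. If the condition number is unrestricted, connectivity is the only constraint on the set of blind edges.

**Proposition 2.** *Let $F$ be a set of edges of a graph $G$. There is a positive definite $\Gamma$ with graph $G$ whose blind edges are exactly $F$ if and only if deleting $F$ splits no component of $G$.*

### 4.2 Exact bounds on sign reversals

For $J\subseteq\{1,\dots,q\}\setminus\{i,j\}$, let $t_{ij\cdot J}$ be the correlation of coordinates $i$ and $j$ of a $N(0,\Psi)$ vector, given the coordinates in $J$.

**Theorem 1.** *Let $\Gamma\in\mathcal M(g,\kappa)$. If $|\rho_{ij}|>\rho_g^*(\kappa)$, then $s_{ij}<0$, and for every $J$,*
$$\operatorname{sign}(\rho_{ij})\,t_{ij\cdot J}\ge\tfrac12\{|\rho_{ij}|-\rho_g^*(\kappa)\}.$$
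*The threshold is exact: some $\Gamma\in\mathcal M(g,\kappa)$, whose graph is a $g$-cycle, has $|\rho_{ij}|=\rho_g^*(\kappa)$ and $\psi_{ij}=0$.*

Theorem 1 says precisely when the enlargement of the signal noted by Chen and Liu is guaranteed. It also gives a sharp condition for an edge to be visible to marginal screening, with no assumption on signs or walk-summability. The next theorem bounds the effect of the edges that are reversed.

**Theorem 2.** *For every $\Gamma\in\mathcal M(g,\kappa)$ and every node $i$,*
$$\sum_{j\ne i}(\gamma_{ij}\psi_{ij})_+\le B_g(\kappa).$$
*Equality is attained by a single edge of a $g$-cycle.*

For arbitrary positive definite matrices, the two constants reduce to
$$\rho_3^*(\kappa)=\frac{(\kappa-1)^2}{\kappa^2+6\kappa+1},\qquad B_3(\kappa)=\frac{(\sqrt\kappa-1)^4}{16\kappa}.$$
The quantities bounded in both theorems do not depend on the units of the variables. One may therefore minimize $\kappa$ over diagonal rescalings.

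### 4.3 Power analysis

In the negative results, a *Lasso example* is a sequence of models with $n$ fixed, $p=q\to\infty$ and $\Sigma=I$, in which $\Gamma$ is block diagonal with blocks of fixed size. All nonzero partial correlations are bounded away from zero. The procedure uses (3.2) with a fixed, sufficiently large $\delta$, and (C1)–(C3) hold. The sequence may depend on $\delta$.

**Theorem 3.** *Fix $g$ and $\kappa$.*

*(i) Assume (C1)–(C3) and $\Gamma\in\mathcal M(g,\kappa)$. With probability tending to one, at every node all but at most $\lfloor B_g(\kappa)\rfloor$ edges are found.*

*(ii) For every positive integer $k<B_g(\kappa)$, there is a Lasso example in $\mathcal M(g,\kappa)$ in which $k$ given edges at one node are missed with probability tending to one.*

*In particular, (C3) guarantees recovery of all edges when $\kappa<\kappa_g$, and does not when $\kappa>\kappa_g$.*

**Theorem 4.** *(i) Under the assumptions of Theorem 3(i), the following hold with probability tending to one. The fraction of edges found is at least*
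$$\frac1{1+\lfloor B_g(\kappa)\rfloor}\ge\frac{16}{\kappa+16}.$$
*In every cut of the graph, the fraction of edges found is at least $4/(\kappa+4)$.*

*(ii) For every sufficiently large $\kappa$, there is a Lasso example in $\mathcal M(3,\kappa)$ in which, with probability tending to one, the fraction of edges missed is at least*
$$1-20(\log_2\kappa)^3/\kappa.$$
*In another such example, at least this fraction is reported with the wrong sign.*

When $\Sigma=I$, the joint graph on $pq$ nodes consists of $p$ copies of the column graph. Part (ii) therefore also bounds the power of the Kronecker product estimator.

## 5. Numerical Results

The figures below are evaluations of exact formulas; no simulation is involved.

| $g$ | 3 | 4 | 5 | 6 | 7 |
|---|---|---|---|---|---|
| Equation for $R$ | $R=2$ | $R^2=R+1$ | $R^2=2$ | $R^3=R+1$ | $R^3=2$ |
| $\kappa_g$ | 33.97 | 69.76 | 133.9 | 203.0 | 300.4 |

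As $g\to\infty$, $\kappa_g\sim(2g/\log2)^2$. The matrix (1.2) has eigenvalues $1$ and $3\pm2\sqrt2$, so no better-conditioned model has a blind edge.

Blind edges occur in standard models. Suppose that the columns follow the stationary autoregression $x_t=2\phi x_{t-1}-\phi^2x_{t-2}+\epsilon_t$, with unit innovation variance. Then $\gamma_{t,t+2}=\phi^2$ and $\psi_{t,t+2}=\phi^2(3-\phi^2)/(1-\phi^2)^3$, so
$$1-s_{t,t+2}=\frac{1-3\phi^2}{(1-\phi^2)^3}.$$
All lag-two edges are blind at $\phi=1/\sqrt3$. For $1/\sqrt3<\phi<1$, they are all reported with the wrong sign.

Two of the three simulation designs of Chen and Liu cannot show the effect. Their hub graph is a forest. Their band matrix has symbol $1+1.2\cos\xi+0.6\cos2\xi\in[0.1,2.8]$, so its condition number is at most $28<\kappa_3$.

## 6. Discussions and Future Work

Our results concern power and signs, and do not contradict the theorems of Chen and Liu. They do favor the correction (3.1). Since $|s_{ij}|\le\kappa|\rho_{ij}|$, the factor in (1.1) gives no first-order gain for edges at the detection boundary, while it can erase strong edges.

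Missing an edge requires parameters near the surface $s_{ij}=1$, and we prove it for fixed $\delta$ rather than for data-driven tuning. The sign errors occur on an open set of edge weights, for any initial estimator satisfying (C2). We leave open the case $k=B_g(\kappa)$ in Theorem 3(ii), and the correct logarithmic factor in Theorem 4.

# Supplementary Material

## S1. Technical Lemmas

Put
$$\ell=g-1,\qquad \Lambda=\cosh(\ell\theta),\qquad \Lambda_*=2e^{(\ell-2)\theta}\cosh^2\theta,\qquad w=e^{-\ell\theta}.$$
Then $\Lambda>\chi$, $\Lambda_*\ge2\chi$ and $\rho_g^*=1/(\Lambda_*-\chi)$. Expanding the product in the definition of $B_g$ gives $B_g=w/\{2(\Lambda-\chi)\}$.

For a pair $i\ne j$, let $S$ be the inverse of the $2\times2$ submatrix of $\Psi$ on $\{i,j\}$. Set $t=-S_{12}/\sqrt{S_{11}S_{22}}$, which is the marginal correlation, and $\zeta=\gamma_{ij}/\sqrt{S_{11}S_{22}}$. Direct calculation, using $2\Lambda=w+1/w$, gives
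$$s_{ij}=\frac{\zeta t}{1-t^2},\qquad \frac{t(1-\Lambda t)}{(\Lambda-\chi)(1-t^2)}=B_g\Big\{1-\frac{(t-w)^2}{w^2(1-t^2)}\Big\}.\tag{S.1}$$

**Lemma 1.** *Let $\Gamma\succ0$ have condition number at most $\kappa$. Suppose that every path from $i$ to $j$, other than the edge $ij$, has at least $\ell\ge2$ edges. Then*
$$|\Lambda S_{12}-(\Lambda-\chi)\gamma_{ij}|\le\sqrt{S_{11}S_{22}},\tag{S.2}$$
$$|\Lambda_*S_{12}-(\Lambda_*-\chi)\gamma_{ij}|\le\sqrt{\gamma_{ii}\gamma_{jj}}.\tag{S.3}$$

**Proof.** By enlarging $\kappa$ slightly and passing to the limit, we may assume that the spectrum lies in an open interval $(m,M)$ with $M/m=\kappa$. Listing $i,j$ first, write
$$\Gamma=\begin{pmatrix}A&U'\\U&D\end{pmatrix},\qquad S(x)=A-xI-U'(D-xI)^{-1}U.$$
Then $S(0)=S$, $S(m)\succeq0$ and $S(M)\preceq0$. For a polynomial $f$, put $c_m=Mf(m)/(M-m)$ and $c_M=mf(M)/(M-m)$, and define the linear map
$$\mathcal L(f)=c_mS(m)-c_MS(M)+mM\,U'f(D)\{D(D-mI)(MI-D)\}^{-1}U.\tag{S.4}$$
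If $f\ge0$ on $[m,M]$, all three terms are positive semidefinite. Hence $|f|\le f_0$ on $[m,M]$ implies $-\mathcal L(f_0)\preceq\mathcal L(f)\preceq\mathcal L(f_0)$, and therefore
$$|\mathcal L(f)_{12}|\le\sqrt{\mathcal L(f_0)_{11}\mathcal L(f_0)_{22}}.\tag{S.5}$$

Partial fractions give
$$\frac{mMf(x)}{x(x-m)(M-x)}=-\frac{f(0)}x+\frac{c_m}{x-m}-\frac{c_M}{x-M}+h(x),$$
where $\deg h\le\deg f-3$, and $h=0$ if $\deg f\le2$. Substituting in (S.4) and using $U'D^{-1}U=A-S$, we obtain
$$\mathcal L(f)=f(0)S+\{c_m-c_M-f(0)\}A+(Mc_M-mc_m)I+U'h(D)U.$$
In particular,
$$\mathcal L(1)=S,\qquad \mathcal L(\omega)=A\quad\text{for }\omega(x)=x(m+M-x)/(mM).$$
The path assumption gives $(U'D^kU)_{12}=0$ for $0\le k\le\ell-3$. If $\deg f\le\ell$, $f(m)=1$ and $f(M)=(-1)^\ell$, then $c_m-c_M=\chi$, and so
$$\mathcal L(f)_{12}=f(0)S_{12}-\{f(0)-\chi\}\gamma_{ij}.\tag{S.6}$$

Write $2x=M+m-(M-m)\cos\phi$, so that $x=0$ corresponds to $\cos\phi=\cosh\theta$. The Chebyshev polynomial $f=\cos(\ell\phi)$ has $f(0)=\Lambda$. With $f_0=1$, (S.5) and (S.6) give (S.2).

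For (S.3) we use the classical extremal polynomial for a polynomial weight (Achieser, 1956). With $r=e^{-\theta}$ and $z=e^{\mathrm i\phi}$, let
$$f_*(x)=\frac{\operatorname{Re}\{z^{\ell-4}(z^2-r^2)^2\}}{(1-r^2)^2}=\omega(x)\operatorname{Re}\Big\{z^{\ell-2}\frac{z^2-r^2}{1-r^2z^2}\Big\}.\tag{S.7}$$
The second equality holds because $\omega=|z^2-r^2|^2/(1-r^2)^2$. The first expression is a combination of $\cos\ell\phi$, $\cos(\ell-2)\phi$ and $\cos(\ell-4)\phi$, so it is a polynomial in $x$ of degree at most $\ell$. The second shows that $|f_*|\le\omega$, $f_*(m)=1$ and $f_*(M)=(-1)^\ell$. Averaging $z^{\ell-4}(z^2-r^2)^2$ over $z=r$ and $z=1/r$ gives $f_*(0)=r^{-\ell}(1+r^2)^2/2=\Lambda_*$. Now take $f_0=\omega$ in (S.5). ∎

**Lemma 2.** *There is a continuous family $C_x\in\mathcal M(g,\kappa)$, $0<x<1$, whose graph is the cycle $0,1,\dots,\ell,0$, such that $s_{0\ell}(C_x)\to0$ as $x\to0$ and $s_{0\ell}(C_{x_*})=B_g(\kappa)$ for some $x_*$.*

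**Proof.** Let $\sigma=(-1)^\ell$ and $\lambda=x\sinh\theta/\sinh(\ell\theta)$, so that $0<\lambda<1/\ell$. Consider the quadratic forms
$$P(y)=\sum_{k=1}^\ell(y_k-y_{k-1})^2-\lambda(y_0-y_\ell)^2,\qquad Q(y)=\sum_{k=1}^\ell(y_k+y_{k-1})^2+\sigma\lambda(y_0-\sigma y_\ell)^2.$$
Both are nonnegative by the Cauchy–Schwarz inequality. For odd $\ell$, this uses that $y_0+y_\ell$ is the alternating sum of the terms $y_k+y_{k-1}$. The form $P+Q$ has a positive diagonal matrix $\Delta$.

Put $m=2\cosh\theta-2$ and $M=2\cosh\theta+2$, so that $M/m=\kappa$. Let $K$ be the matrix of $(MP+mQ)/4$. Then $m\Delta\preceq4K\preceq M\Delta$, and $C_x=\Delta^{-1/2}K\Delta^{-1/2}$ belongs to $\mathcal M(g,\kappa)$. Diagonal scaling does not change $s_{0\ell}$, so we compute with $K$.

The matrix $K$ has entries $-1$ along the path and $\lambda$ in position $(0,\ell)$. Its diagonal is $2\cosh\theta$ in the interior and $\cosh\theta-\lambda\chi$ at the two ends. The interior equations are solved by $y_k=\sinh((\ell-k)\theta)/\sinh(\ell\theta)$ and its reflection. The Schur complement on $\{0,\ell\}$ is therefore
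$$S=\frac{\sinh\theta}{\sinh(\ell\theta)}\begin{pmatrix}\Lambda-\chi x&x-1\\x-1&\Lambda-\chi x\end{pmatrix}.$$
Thus $t=(1-x)/(\Lambda-\chi x)$ and $\zeta=x/(\Lambda-\chi x)=(1-\Lambda t)/(\Lambda-\chi)$. As $x$ goes from $0$ to $1$, $t$ goes from $1/\Lambda$ to $0$ and passes through $w<1/\Lambda$. Both claims follow from (S.1). ∎

At a blind edge, the Lasso bias can be of the same order as the rejection threshold. The next lemma shifts the model slightly to offset this bias.

**Lemma 3.** *Let $\Gamma_x$, $x_0\le x\le x_1$, be a continuous family of positive definite matrices of fixed size with a common graph. Let $F$ be a set of edges. Suppose that the signed permutations commuting with every $\Gamma_x$ can carry any edge of $F$ to any other, and that $s_e(\Gamma_{x_0})<1<s_e(\Gamma_{x_1})$ for $e\in F$. Then there is a Lasso example, with all blocks equal to some $\Gamma_{x(N)}$, in which each copy of an edge of $F$ is missed with probability tending to one.*

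**Proof.** For a positive definite $W$ of the block size, let $u_i(W,\nu)$ solve (3.2) with $W$ in place of $\hat\Psi$. Let $r_e(W,\nu)$ be the corresponding value of $\hat r_e$. On compact sets of $(W,\nu)$, the minimizers are bounded and the objectives are uniformly strongly convex. The difference of two objectives is Lipschitz in $u$ on bounded sets, with constant $O(\|W_1-W_2\|+|\nu_1-\nu_2|)$. Hence $u_i$ and $r_e$ are Lipschitz in $(W,\nu)$ on compact sets.

Fix $e\in F$. The number $r_e(\Gamma_x^{-1},0)$ is a positive multiple of $(1-s_e)\rho_e$, and $\rho_e$ does not change sign along the family. It therefore has opposite signs at $x_0$ and $x_1$. Since $\nu\to0$, for large $N$ there is $x(N)$ with $r_e(\Gamma_{x(N)}^{-1},\nu)=0$. Problem (3.2) is equivariant under signed permutations, so this equation holds for every $e\in F$.

Let $q$ run through multiples of the block size. Let $\check u_i$ be the sample Lasso restricted to the block of $i$ and extended by zeros. With probability tending to one, $|\hat\Psi-\Psi|_\infty\le C\sqrt{L/N}$ and $\max_i|\check u_i|_1\le C$, with $C$ independent of $\delta$. For large $\delta$ and all $k$ outside the block of $i$, it follows that
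$$|(\hat\Psi\check u_i)_k|\le C^2\sqrt{L/N}<\nu\sqrt{\hat\psi_{ii}\hat\psi_{kk}}.$$
These strict Karush–Kuhn–Tucker inequalities give $\hat u_i=\check u_i$ for all $i$. A given block of $\hat\Psi$ has error $O_{\mathbb P}(N^{-1/2})$. The Lipschitz property then yields $\hat T_e=O_{\mathbb P}(1)$ for each copy of $e\in F$.

It remains to show that the rejection threshold diverges. Write $\hat\Psi=Z'Z/N$, where $Z$ has $N$ independent $N(0,\Psi)$ rows. For $i,j$ in different blocks, $Z\check u_i$ and $Z\check u_j$ are independent and rotation invariant. So $\sqrt N$ times the cosine of their angle has a law that is the same for all such pairs and tends to $N(0,1)$. These variables are independent for disjoint pairs of blocks, and they equal $\hat A_p^{1/2}\hat T_{ij}$ on the event above.

By Chebyshev's inequality and monotonicity, the fraction of all pairs with $|\hat T_{ij}|\ge y$ is therefore $G(y)+o_{\mathbb P}(1)$ uniformly in $y\ge0$, where $G=2-2\Phi$. If there are rejections, the smallest rejected absolute value $\hat y$ satisfies $G(\hat y)\le\alpha G(\hat y)+o_{\mathbb P}(1)$, by the Benjamini–Hochberg rule. Hence $\hat y\to\infty$ in probability. ∎

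We also use the theorem of Fiedler (1961) that $\Gamma\circ\Gamma^{-1}\succeq I$ for $\Gamma\succ0$, where $\circ$ is the entrywise product. The rows of this matrix sum to one, so the theorem is equivalent to
$$\sum_{i<j}s_{ij}(y_i-y_j)^2\le0\qquad\text{for all }y\in\mathbb R^q.\tag{S.8}$$

## S2. Proof of Propositions 1–2 on the Test Statistics

**Proof of Proposition 1.** Rotating the observations and the rows, as in Lemma 1 of Chen and Liu (2019), gives
$$\hat\Psi=N^{-1}\sum_{k=1}^{n-1}\sum_{l=1}^p\lambda_lz_{kl}z_{kl}',$$
where the $\lambda_l$ are the eigenvalues of $\Sigma$ and the $z_{kl}$ are independent $N(0,\Psi)$ vectors.

Put $E=\hat\Psi-\Psi$ and $\eta=\sqrt{L/N}$. The vectors $u_i$ have bounded Euclidean norms. By Bernstein's inequality, all of $e_i'Ee_j$, $e_i'Eu_j$ and $u_i'Eu_j$ are $O_{\mathbb P}(\eta)$ uniformly. The variable $\sqrt{\gamma_{ii}\gamma_{jj}}\,u_i'Eu_j$ has variance $A_p(1+\rho_{ij}^2)/N$. Since $\log q=o(N)$, the same inequality and a union bound show that, for fixed $\varepsilon'>0$ and with probability tending to one,
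$$\sqrt{\gamma_{ii}\gamma_{jj}}\,|u_i'Eu_j|\le(2+\varepsilon'/2)(1+|\rho_{ij}|)\tau\qquad\text{for all }i<j.$$

Let $a_1$ and $a_2$ be the two maxima in (C2). For a given pair, write $\hat u_i-\hat u_{ij}e_j=v_i+d_i$ with $v_i=u_i-u_{ij}e_j$, and similarly for $j$. The errors $d_i,d_j$ vanish in coordinates $i$ and $j$. Using $\Psi u_j=e_j/\gamma_{jj}$, we have uniformly
$$\begin{aligned}
v_i'\hat\Psi v_j&=(1-s_{ij})\rho_{ij}/\sqrt{\gamma_{ii}\gamma_{jj}}+u_i'Eu_j+O_{\mathbb P}(|\rho_{ij}|\eta),\\
d_i'\hat\Psi v_j&=-u_{ji}d_i'\Psi e_i+d_i'Ev_j=O_{\mathbb P}(|\rho_{ij}|a_2+a_1\eta),\\
d_i'\hat\Psi d_j&=O_{\mathbb P}(a_2^2+a_1^2\eta).
\end{aligned}$$
Thus, with probability tending to one, for all pairs,
$$\big|\sqrt{\gamma_{ii}\gamma_{jj}}\,\hat r_{ij}-(1-s_{ij})\rho_{ij}\big|\le\varepsilon'|\rho_{ij}|+(2+\varepsilon')\tau.\tag{S.9}$$
Similarly $\gamma_{ii}\hat r_{ii}=1+o_{\mathbb P}(1)$ uniformly, so $\hat T_{ij}=\{1+o_{\mathbb P}(1)\}\sqrt{\gamma_{ii}\gamma_{jj}}\,\hat r_{ij}\sqrt{\log q}/\tau$.

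Choose $\varepsilon'<\varepsilon/2$ with $(1-2\varepsilon')c>4+2\varepsilon'$. For an edge with $|\rho_{ij}|\le\sqrt\tau$, we have $s_{ij}=O(\sqrt\tau)$. By (C3), the signal in (S.9) then exceeds the error bound by at least $(2+\varepsilon')\tau$. For an edge with $|\rho_{ij}|>\sqrt\tau$ and $|1-s_{ij}|\ge\varepsilon$, it exceeds the error bound by $\varepsilon\sqrt\tau/2-O(\tau)$.

In both cases $|\hat T_{ij}|\ge2\sqrt{\log q}$, and $\hat T_{ij}$ has the sign of $(1-s_{ij})\rho_{ij}$. For large $q$ the p-value is below $\alpha/\binom q2$, which forces rejection.

Finally,
$$\hat u_{ij}\hat u_{ji}\hat\psi_{ij}=-s_{ij}\rho_{ij}/\sqrt{\gamma_{ii}\gamma_{jj}}+O_{\mathbb P}\{|\rho_{ij}|(a_2+\eta)+a_2^2\}.$$
So (S.9) holds for $\tilde r_{ij}$ with $s_{ij}$ replaced by zero. On non-edges, the statistic changes by $O_{\mathbb P}(\sqrt N a_2^2)=o_{\mathbb P}\{(\log q)^{-1/2}\}$. ∎

**Proof of Proposition 2.** Suppose that all edges of $F$ are blind. Apply (S.8) to the indicator of a component of $G-F$. The left side counts the edges of $G$ leaving that component, so there are none.

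Conversely, we may assume that $G-F$ is connected. Let $K_0$ be its Laplacian, and let $K_e$ be the Laplacian of the single edge $e$. Put
$$\Gamma=K_0+\varepsilon I-\varepsilon\sum_{e\in F}x_eK_e.$$
Then $\Gamma\mathbf 1=\varepsilon\mathbf 1$, and $\Gamma$ is positive definite on $\mathbf 1^\perp$ for bounded $x$ and small $|\varepsilon|$. Hence $\varepsilon\Psi$ extends smoothly to $\varepsilon=0$, where it equals $\mathbf 1\mathbf 1'/q$.

For $e\in F$, the function $s_e=x_e(\varepsilon\Psi)_e$ thus equals $x_e/q$ at $\varepsilon=0$. The implicit function theorem gives $x_e=q+O(\varepsilon)$ with $s_e=1$ for all $e\in F$. For small $\varepsilon>0$, the matrix $\Gamma$ is positive definite with graph $G$, and every other edge has $s_e=-\psi_e<0$. ∎

## S3. Proof of Theorems 1–2 on Sign Reversals

**Proof of Theorem 1.** Conditioning on $J$ deletes rows and columns of $\Gamma$. This preserves $\rho_{ij}$ and membership in $\mathcal M(g,\kappa)$, so it suffices to take $J=\emptyset$.

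Let $\vartheta=\{S_{11}S_{22}/(\gamma_{ii}\gamma_{jj})\}^{1/2}\in(0,1]$. Inequality (S.3) reads $|(\Lambda_*-\chi)\rho_{ij}-\Lambda_*\vartheta t|\le1$. Therefore
$$\operatorname{sign}(\rho_{ij})\,\vartheta t\ge(1-\chi/\Lambda_*)(|\rho_{ij}|-\rho_g^*)\ge\tfrac12(|\rho_{ij}|-\rho_g^*)>0,$$
which proves the bound and gives $s_{ij}<0$.

For sharpness, fix $0<m<M$ with $M/m=\kappa$. The last expression in braces in (S.7) is a Blaschke product of degree $\ell$, whose argument increases from $0$ to $\ell\pi$ on $0\le\phi\le\pi$. So there are points $m=x_0<\dots<x_\ell=M$, symmetric about the midpoint, with $f_*(x_k)=(-1)^k\omega(x_k)$.

Any distinct real numbers form the spectrum of a symmetric tridiagonal matrix that has negative off-diagonal entries and is invariant under reversal of the indices (de Boor and Golub, 1978). Let $D$ be such a matrix with spectrum $x_1,\dots,x_{\ell-1}$. Let $d(x)$ and $k(x)$ be the $(1,1)$ and $(1,\ell-1)$ entries of $(D-xI)^{-1}$. By Cramer's rule, $k(x)$ is a positive multiple of $\prod_{l=1}^{\ell-1}(x_l-x)^{-1}$. Consequently
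$$k(m)>k(0)>0,\qquad k(M)=(-1)^{\ell-1}k(m).$$
By reversal symmetry, the end entries of the $l$th eigenvector of $D$ have equal magnitude. The residues of $k$ show that their product has sign $(-1)^{l-1}$.

Define $\Gamma$ in the block form of Lemma 1, with $U=-b(e_1,e_{\ell-1})$, $\gamma_{ii}=\gamma_{jj}=a$ and $\gamma_{ij}=b^2k(0)$. Choose $a$ and $b>0$ so that
$$a-m=b^2\{d(m)+|k(0)-k(m)|\},\qquad M-a=b^2\{-d(M)+|k(0)-k(M)|\}.$$
This is possible because both expressions in braces are positive. The graph is a $g$-cycle, and $S_{12}=0$, so $\psi_{ij}=0$. The matrices $S(m)$ and $-S(M)$ are positive semidefinite of rank one, with off-diagonal signs $-1$ and $(-1)^{\ell-1}$. In particular $mI\preceq\Gamma\preceq MI$.

Formula (S.4) now takes the form
$$\mathcal L(f)=\sum_{l=0}^\ell \pi_lf(x_l)\begin{pmatrix}1&(-1)^{l-1}\\(-1)^{l-1}&1\end{pmatrix},\qquad \pi_l\ge0.$$
Hence $\mathcal L(f_*)_{12}=-\mathcal L(\omega)_{11}=-a$. The identity (S.6) still applies, since the spectrum of $D$ lies in $(m,M)$. It gives $(\Lambda_*-\chi)\gamma_{ij}=a$, that is, $|\rho_{ij}|=\rho_g^*$. ∎

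**Proof of Theorem 2.** First consider one edge that satisfies the path assumption of Lemma 1 and has $s_{ij}>0$. Then $t$ and $\zeta$ have the same sign, and (S.2) gives $\Lambda|t|+(\Lambda-\chi)|\zeta|\le1$. By (S.1), $s_{ij}\le B_g$.

Now let $J=\{j\ne i:s_{ij}>0\}$ be nonempty, and fix $j_0\in J$. Rotate the coordinates in $J$ so that $(\gamma_{ij})_{j\in J}$ becomes a multiple of $e_{j_0}$. The rotated matrix $\Gamma^\circ$ has the same spectrum. Since inner products are preserved,
$$s_{ij_0}(\Gamma^\circ)=\sum_{j\in J}s_{ij}(\Gamma).$$

Consider a path from $i$ to $j_0$ in the new graph, other than the direct edge. Its first step goes outside $J$. Let $v$ be its last node before it first enters $J$. The part from $i$ to $v$ is a path of the original graph, and in that graph $v$ has a neighbor $j\in J$. Adding $vj$ and $ji$ closes a cycle of the original graph. The path therefore has at least $g-1$ edges, and the first paragraph applies to $\Gamma^\circ$.

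Equality is given by Lemma 2. ∎

## S4. Proof of Theorems 3–4 on Power

**Proof of Theorem 3.** (i) Choose $\varepsilon>0$ with $(1-\varepsilon)(\lfloor B_g\rfloor+1)>B_g$. By Proposition 1, with probability tending to one, every edge that is not found has $s_{ij}>1-\varepsilon$. Theorem 2 allows at most $\lfloor B_g\rfloor$ such edges at a node.

(ii) Glue $k$ copies of the cycle $C_x$ of Lemma 2 at node $0$. Keep the diagonal entry at that node, and multiply its off-diagonal entries by $k^{-1/2}$. The resulting matrix $\Gamma_x$ has girth $g$.

An orthogonal change of basis across the copies turns $\Gamma_x$ into the direct sum of $C_x$ and $k-1$ copies of a principal submatrix of $C_x$. Thus $\Gamma_x\in\mathcal M(g,\kappa)$, and each copy of the edge $0\ell$ has $s_e=s_{0\ell}(C_x)/k$. This is below one for small $x$ and above one at $x_*$. Permuting the copies acts transitively on these $k$ edges, so Lemma 3 applies. ∎

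**Proof of Theorem 4.** (i) At a non-isolated node, $\sum_{j\ne i}s_{ij}=1-\gamma_{ii}\psi_{ii}<0$. Some edge at that node has $s_{ij}<0$, and it is found by Proposition 1. At most $\lfloor B_g\rfloor$ edges at the node are not found. Summing over nodes gives the first bound, and $B_g\le B_3\le\kappa/16$.

If the spectrum of $\Gamma$ lies in $[m,M]$ with $M/m=\kappa$, then $|\gamma_{ij}|\le(M-m)/2$ and $|\psi_{ij}|\le(1/m-1/M)/2$. Hence $s_{ij}\ge-(\kappa-1)^2/(4\kappa)$. Take $1-\varepsilon=(1-1/\kappa)^2$ in Proposition 1, and apply (S.8) to the indicator of one side of a cut. It follows that the number of edges in the cut that are not found is at most $\kappa/4$ times the number found.

(ii) We spread the cycle of Lemma 2 over the network of the fast Hadamard transform. The conjugation is borrowed from the clock construction of quantum computation (Kitaev, Shen and Vyalyi, 2002).

Let $\ell$ be the largest integer with $2^\ell\le\kappa/\{5(\log_2\kappa)^2\}$. As $\kappa\to\infty$, we have $\theta\sim2/\sqrt\kappa$ and $\ell\theta\to0$, so
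$$B_{\ell+1}(\kappa)\ge(e^{\ell\theta}-1)^{-2}=\{1+o(1)\}\frac{\kappa}{4\ell^2}>2^\ell.$$
Take $C_x$ from Lemma 2 with $g=\ell+1$, and put
$$H=\frac1{\sqrt2}\begin{pmatrix}1&1\\1&-1\end{pmatrix},\qquad V_k=H^{\otimes k}\otimes I_2^{\otimes(\ell-k)},\qquad V=\operatorname{diag}(V_0,\dots,V_\ell).$$
The matrix $V$ is symmetric and orthogonal, so $\Gamma_x=V(C_x\otimes I)V$ has condition number at most $\kappa$. Its nodes form $\ell+1$ layers, each indexed by $\{0,1\}^\ell$. The $(k,l)$ blocks of $\Gamma_x$ and of its inverse are $(C_x)_{kl}V_kV_l$ and $(C_x^{-1})_{kl}V_kV_l$.

Each $V_{k-1}V_k$ has two nonzero entries per row, so consecutive layers contribute $\ell2^{\ell+1}$ edges in all. Every entry of $V_0V_\ell$ is $\pm2^{-\ell/2}$. The first and last layers therefore contribute a set $F$ of $4^\ell$ edges, each with $s_e=2^{-\ell}s_{0\ell}(C_x)$. This is below one for small $x$ and above one at $x_*$.

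To check transitivity, let $P_1=\begin{pmatrix}0&1\\1&0\end{pmatrix}$ and $P_2=\operatorname{diag}(1,-1)$. Conjugation by $H$ exchanges them. For $a,b\in\{0,1\}^\ell$, put $P=\bigotimes_{l}P_1^{a_l}P_2^{b_l}$. Then $V(I\otimes P)V$ is a signed permutation that commutes with every $\Gamma_x$. It translates the first layer by $a$ and the last by $b$, modulo two. Lemma 3 therefore applies.

The blocks of the resulting example are exchangeable. By Markov's inequality, all but a fraction $o_{\mathbb P}(1)$ of the copies of edges in $F$ are missed. The remaining edges make up a fraction
$$\frac{2\ell}{2^\ell+2\ell}<\frac{20(\log_2\kappa)^3}{\kappa}$$
of the graph. For the statement on signs, use the fixed block $\Gamma_{x_*}$ and apply Proposition 1. ∎
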